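# GOOD TEXT PROMPTS CAN BE UNFINDABLE: EXPRESSIVITY AND SEARCH FRONTIERS FOR A RANDOM ATTENTION HEAD ON LOW-DIMENSIONAL QUERIES, UNDER LWE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A continuous prompt may beat an optimized text prompt because text cannot express the task, or because the optimizer cannot find the text. We quantify both causes, for classification error, in the one-head Gaussian attention model of Anonymous (2026). The model has scale $r\to\infty$, vocabulary size $r^\alpha$ and length cap $r^\lambda$. Our queries vary in $r^\mu$ coordinates, with $0<\mu<\min(1,\alpha,\lambda)$, and the label depends on a fixed number of them.

If $\min(\alpha,\lambda)/\mu$ is not an integer, the best text prompt is asymptotically exactly as accurate as the best polynomial threshold function of degree $\lfloor\min(\alpha,\lambda)/\mu\rfloor$. If learning with errors (LWE) is hard, no efficient optimizer does better than degree $1+2(\alpha+\lambda)$, even given all the weights. An explicit algorithm comes within one degree of the smaller of these limits. Thus search attains the optimum when $\mu\ge1/4$ and, under LWE, can miss it for every $\mu<1/4$. For suitable exponents and labels, a text prompt with accuracy tending to one exists, while every efficient text optimizer stays arbitrarily close to chance.

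Under LWE the model is also computationally indistinguishable from a twin in which the search limit binds every text prompt within the length cap. So no efficient audit can tell the two causes apart. Our text prompts have inverse-polynomial output margins, and we make no claim about deep or pretrained models.

## 1 INTRODUCTION

Suppose a text optimizer finishes thirty accuracy points behind a continuous prompt. Its user needs to know whether a better text prompt exists and, if so, whether a better optimizer could find it. Anonymous (2026) measure gaps of this size and stress that the measurements do not identify the cause. They then compute the optimal squared risk of text prompts in a Gaussian attention model. An explicit prompt attains that optimum, so their theorem leaves open whether search and expressivity ever differ in the model.

We keep their random weights, their random vocabulary and their notion of a prompt as a vector of token counts. We change three things. The loss is classification error, as in their experiments. Vocabulary and length are polynomial in the model scale. Queries vary in only $m=r^\mu$ of the $r$ available coordinates, like inputs that share a template.

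- **What the best text prompt can express** (Section 3.1). Its error converges to that of the best polynomial threshold function of degree $d$, where $d$ is the largest integer for which $m^d$ is below both the vocabulary size $V$ and the length cap $L$. This is unconditional.
- **What an efficient optimizer can find** (Section 3.2). Under LWE, degree $d$ also requires $r^{(d-1)/2}\lesssim VL$. An algorithm matches this to within one degree. Expressivity is governed by the dimension of the task, while search is also limited by the scale of the model.
- **What an audit can decide** (Section 3.3). Under LWE, an undetectable perturbation of the embeddings turns the search limit into a true representation limit.

**Contribution.** We split the continuous–text gap into a representation part and a search part, for typical random weights and a task fixed before they are drawn. The split is exact for an open set of exponents and determined to within one degree for the others we allow. The hardness covers every polynomial-time optimizer.

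**Practical takeaway.** In this model, the failure of all efficient optimizers is compatible with the existence of a nearly perfect prompt. The obstacle is that tokens are used a whole number of times. If tokens may carry real attention masses, the optimum is unchanged and a linear program finds it.

## 2 Related work, and what it leaves open

**Prompting.** Petrov et al. (2024) separate continuous from discrete prompts in constructed transformers. Hsu & Lai (2026) prove that soft prompts make a random attention layer universal; Proposition 2 is a simple instance of their phenomenon. Anonymous (2026) express the squared-risk frontier through the reach $\log V/\sqrt r$. A polynomial vocabulary has limiting reach zero, where their frontier is the risk of the zero predictor. Accuracy depends only on the sign of the output and behaves differently. The staircase in Theorem 1 resembles that of random-feature regression (Ghorbani et al., 2021). Here the features are selected from a larger dictionary, their coefficients are nonnegative integers, and the loss is zero–one.

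**Hardness.** Yu et al. (2026) prove that optimal hard prompting is NP-hard by encoding a formula in a transformer and a task. Goldwasser et al. (2022) and Draguns et al. (2026) hide behaviour in models prepared by an adversary. These results do not address prompt search at honestly sampled weights.

The closest work is that of Vafa & Vaikuntanathan (2025), who derive from lattice problems the hardness of finding small integer combinations of Gaussian vectors. Bogdanov et al. (2026) use such hardness to show that networks with a Gaussian first layer have collisions that cannot be found efficiently. Our use of a secret direction modulo one follows Bruna et al. (2021) and a reduction sketched by Vafa & Vaikuntanathan. We add three things: a proof that accuracy on a fixed task forces such a cancellation, a nearly matching algorithm, and the exact expressivity frontier to compare with them.

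**Tools.** Lemma B.1 uses a halving argument in the style of Guédon et al. (2017). Lemma C.1 uses lattice smoothing (Banaszczyk, 1993; Micciancio & Regev, 2007); see Aggarwal & Regev (2016) and Hoberg & Rothvoss (2019) for related uses. The algorithm uses randomized rounding (Raghavan & Thompson, 1987).

## 3 Theory

### 3.1 Setting and the expressivity frontier

Fix $0<\mu<1$ and $\alpha,\lambda>\mu$, with $\min(\alpha,\lambda)/\mu$ not an integer. Put
$$m=\lceil r^\mu\rceil,\qquad V=\lceil r^\alpha\rceil,\qquad L=\lceil r^\lambda\rceil .$$
These assumptions hold throughout, and all limits are as $r\to\infty$.

Appendix A specifies the model in full. Token $i$ has a key $k_i\in\mathbb R^m$, an offset $s_i$ and a value $c_i$. A *text prompt* is a count vector $a\in\mathbb Z_{\ge0}^V$ with $\sum_i a_i\le L$. On a fresh query $Y\sim N(0,I_m)$ the head outputs
$$F_a(Y)=\frac{G_a(Y)}{e^{g(Y)}+\sum_i a_ie^{s_i+k_i^\top Y/\sqrt r}},\qquad G_a(Y)=e^{g(Y)}h_0(Y)+\sum_i a_ic_ie^{s_i+k_i^\top Y/\sqrt r}.$$
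Here $g$ and $h_0$ are the logit and value of the query's attention to itself.

Fix $m_0$ and a measurable label $f:\mathbb R^{m_0}\to\{\pm1\}$. Let $Z=(Y_1,\dots,Y_{m_0})$ and define
$$\operatorname{err}(a)=\Pr_Y\big(f(Z)F_a(Y)\le0\big),\qquad \mathcal R_f(d)=\inf_{\deg P\le d}\Pr\big(f(Z)P(Z)\le0\big).$$
So $\mathcal R_f(d)$ is the best error of a polynomial threshold function of degree $d$. "With high probability" (w.h.p.) means with probability tending to one over the model and any algorithmic randomness.

**Theorem 1 (Expressivity frontier).** *Let $d_{\rm text}=\lfloor\min(\alpha,\lambda)/\mu\rfloor$. The minimum error over text prompts converges in probability to $\mathcal R_f(d_{\rm text})$. The same holds for real masses $a\ge0$ with at most $L$ nonzero entries. For real masses, a linear program w.h.p. comes within any fixed $\varepsilon>0$ of this limit.*

**Proposition 2 (Continuous prompts).** *For every $\varepsilon>0$, w.h.p. there is a continuous prompt with error at most $\varepsilon$. Its number of vectors depends only on $f$ and $\varepsilon$, each vector has norm at most $2r$, and it is computed by solving a linear system.*

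*Proof sketch for Theorem 1.* The degree-$p$ part of a token's response has about $m^p$ coefficients, each of size about $r^{-p/2}$. A prompt can expose degree $d$ only by cancelling the lower degrees. Slightly more than $m^d$ tokens suffice to prescribe all coefficients up to degree $d$, and integer counts can do this to any polynomial precision. Far fewer than $m^{d+1}$ tokens cannot cancel the part of degree $d+1$. That part then drowns out every dependence on $Z$ of degree above $d$. Appendices B–D give the proof.

### 3.2 The search frontier

A procedure is *efficient* if it is a randomized circuit family of polynomial size. Real numbers are read to polynomially many bits, and we suppress the resulting exponentially small errors. A *text optimizer* receives all weights and embeddings and returns a text prompt. It may depend arbitrarily on $f$.

**Assumption (LWE).** *Fix any $C\ge2$, and let $q$ be the least prime above $n^C$. Let the entries of $\mathbf s\in\mathbb Z^n$ and the errors $\mathbf e_i$ be independent $N(0,n)$ variables rounded to integers. Let the $\mathbf x_i$ be independent and uniform in $\mathbb Z_q^n$. Then every efficient test has advantage $o(1)$ in distinguishing polynomially many samples $(\mathbf x_i,\langle\mathbf x_i,\mathbf s\rangle+\mathbf e_i)\in\mathbb Z_q^{n+1}$ from uniform samples.*

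This is the standard short-secret form of LWE with polynomial modulus. Worst-case lattice problems with polynomial approximation factors reduce to it by a quantum reduction (Regev, 2009; Applebaum et al., 2009).

Define two degrees:

- $d_-$ is the largest integer $d\le d_{\rm text}$ with $d<1+2(\alpha+\lambda)-4\mu$;
- $d_+$ is the largest integer $d\le d_{\rm text}$ with $d\le1+2(\alpha+\lambda)$.

Then $1\le d_-\le d_+\le d_{\rm text}$.

**Theorem 3 (Search frontier).** *Fix $\varepsilon>0$.*

*(i) A polynomial-time text optimizer achieves error at most $\mathcal R_f(d_-)+\varepsilon$ w.h.p.*

*(ii) Under LWE, every efficient text optimizer has error at least $\mathcal R_f(d_+)-\varepsilon$ w.h.p.*

*Proof sketch.* Exposing degree $d$ requires cancelling the linear part to relative precision $r^{-(d-1)/2}$. A prompt's total weight is at most about $L$, and the smallest token values are about $1/V$. Correcting errors with successively smaller tokens therefore gives relative precision close to $1/(VL)$. An optimizer that cancelled the linear part well below the scale of the smallest token would break LWE. Appendices D and E give the proof.

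When $d_-=d_+$, the continuous–text gap splits exactly under LWE:
$$\mathcal R_f(d_+)=\underbrace{\mathcal R_f(d_{\rm text})}_{\text{representation}}+\underbrace{\mathcal R_f(d_+)-\mathcal R_f(d_{\rm text})}_{\text{search}}.$$

For examples, take $m_0=1$. Let $f_K$ alternate in sign on $K+1$ consecutive intervals of equal Gaussian measure. Its Gaussian integral over any interval is at most $1/(K+1)$ in absolute value, and a polynomial of degree $d$ changes sign at most $d$ times. Hence
$$\mathcal R_{f_K}(K)=0,\qquad \mathcal R_{f_K}(d)\ge\frac12-\frac{d+1}{2(K+1)}.\tag{1}$$

**Corollary 4 (The critical dimension is $r^{1/4}$).**

*(i) If $\mu\ge1/4$, then $d_-=d_{\rm text}$, so efficient search attains the expressivity frontier for every label.*

*(ii) If $\mu<1/4$, then $d_+-d_-\le1$. Under LWE, for each such $\mu$ there are $\alpha,\lambda,f$ for which the best text prompt has error $o(1)$, while every efficient text optimizer has error bounded away from zero.*

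*(iii) Under LWE, for all $\alpha,\lambda,\varepsilon>0$ there are $\mu$ and $f$ for which the best text prompt has error $o(1)$, while every efficient text optimizer has error at least $1/2-\varepsilon$.*

*The statements about errors hold w.h.p.*

*Proof.* For (i), $d=d_{\rm text}$ satisfies $1+2(\alpha+\lambda)-4\mu>1+4\mu(d-1)\ge d$.

For (ii), the thresholds defining $d_\pm$ differ by $4\mu<1$. Choose $\alpha=\lambda$ so large that $1+4\alpha<\lfloor\alpha/\mu\rfloor$, and apply (1) with $K=d_{\rm text}$.

For (iii), $d_+$ is bounded independently of $\mu$. Choose $K$ large in (1), and then $\mu$ small enough that $d_{\rm text}\ge K$. □

For instance, take $\alpha=1$, $\lambda=1/4$, $\mu=1/126$ and $f=f_{31}$. Then $d_{\rm text}=31$ and $d_-=d_+=3$. A cubic with roots at the first three sign changes attains the bound in (1). The best text prompt has limiting accuracy $100\%$. Under LWE, the best efficiently findable one has limiting accuracy exactly $56.25\%$.

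### 3.3 Why an audit cannot tell the two causes apart

**Theorem 5 (An inexpressive twin).** *There is an efficiently samplable twin model with the following properties. Its construction does not use $f$.*

*(i) It has the same weight matrices as the original model, and w.h.p. its embeddings differ from the original ones by $o(1)$ in Euclidean norm.*

*(ii) W.h.p. every text prompt has error at least $\mathcal R_f(d_+)-o(1)$ in the twin.*

*(iii) Under LWE, every efficient test that is given all weights and embeddings of one model has advantage $o(1)$ in deciding which model it received.*

Suppose $\mathcal R_f(d_+)>\mathcal R_f(d_{\rm text})$. Continuous prompts work equally well in both models, and efficient text optimizers fall short in both. In the original model much better text exists, and in the twin it does not. By (iii), no efficient procedure can consistently estimate the best text error in both models.

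## 4 Discussion and limitations

The results are asymptotic and concern one random head, without positional encoding and with decision threshold zero. The hardness proof uses the linearity of $G_a$ in the token counts. Depth or position-dependent weights could give an optimizer finer adjustments, so the search frontier need not carry over to those settings.

The labels are fixed and the query coordinates have unit variance, but the outputs of our text prompts are only inverse-polynomially large. These prompts need not survive constant output noise. We do not treat full-dimensional queries ($\mu=1$) or integer values of $\min(\alpha,\lambda)/\mu$. When $d_-<d_+$, one degree remains undecided.

## A Complete model and two lemmas

**Model.** Let $D=r^2$. The *backbone* consists of $W_Q,W_K,W_V\in\mathbb R^{D\times D}$, with independent $N(0,r^{-2})$ entries. Independently, the embeddings $E_1,\dots,E_V$ are i.i.d. $N(0,I_D)$. W.h.p. they all have norm at most $2r$, the legality condition of Anonymous (2026).

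Let $J=[J_p,J_n]$ consist of $m+1$ distinct coordinate vectors. The query embedding is $\sqrt r\,J_pY+rJ_n$. Attention scores are divided by $r$, and the readout is the last row $e_D^\top W_V$ of $W_V$. Put
$$B=\begin{bmatrix}J^\top W_Q^\top W_K\\ e_D^\top W_V\end{bmatrix},\qquad \Sigma=BB^\top,\qquad T=BJ .$$
Given the backbone, the *marks* $(k_i,s_i,c_i)=BE_i$ are i.i.d. $N(0,\Sigma)$.

Split the rows of $T$ into blocks $p,n,c$ of sizes $m,1,1$, and its columns into blocks $p,n$. Then $g(Y)=Y^\top AY+\xi^\top Y+\gamma$ and $h_0(Y)=\nu+v^\top Y$, where
$$A=\operatorname{sym}T_{pp},\quad \xi=\sqrt r\,(T_{pn}+T_{np}^\top),\quad \gamma=rT_{nn},\quad v=\sqrt r\,T_{cp}^\top,\quad \nu=rT_{cn}.$$
In particular, $(\sqrt r\,v,\nu)$ is a standard Gaussian vector independent of $W_Q,W_K$.

**Conventions.** The letters $C$ and $\kappa$ denote positive constants that may change from line to line. Norms of functions are in $L^2(Y)$. We write $X\prec X'$ if w.h.p. $|X|\le r^{o(1)}X'$. When such a bound concerns all tokens or all prompts, one event and one factor serve for all of them.

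Put $\ell=(\log r)^{2/3}$, so that $e^\ell=r^{o(1)}$. Call the backbone *regular* if $\|\Sigma-I\|_{\rm op}\le r^{-1/4}$ and all entries of $T$ are at most $\ell/r$ in absolute value.

The backbone is regular w.h.p. Equation (4.2) of Anonymous (2026) gives $\|\Sigma-I\|_{\rm op}=O_{\Pr}(r^{-1/2})$ for $m=r$, and our $\Sigma$ is a principal submatrix of theirs. Given $W_Q$, each entry of $T$ is centred Gaussian, and w.h.p. all the variances are $O(r^{-2})$.

Unless we say otherwise, we fix a regular backbone. W.h.p. every coordinate of every mark is then at most $\ell$ in absolute value. Define
$$\Lambda_a=1+\sum_ia_i|c_i|e^{s_i}.$$
All text prompts satisfy $\Lambda_a\prec L$.

**Standard facts.** In (F1) and (F2), $Q\ne0$ is a polynomial of degree at most $p$ in Gaussian variables. The constants do not depend on the number of variables.

- **(F1)** Every fixed $L^b$ norm of $Q$ is $O(\|Q\|)$, and $\Pr(|Q|>t\|Q\|)\le Ce^{-\kappa t^{2/p}}$ (hypercontractivity; Janson, 1997).
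- **(F2)** $\Pr(|Q|\le t\|Q\|)\le Cp\,t^{1/p}$ (Carbery & Wright, 2001).
- **(F3)** Independent positive semidefinite $n\times n$ matrices $X_i$ of norm at most $R$ satisfy $\mathbb E\|\sum X_i\|\le C(\|\sum\mathbb EX_i\|+R\log 2n)$ (Tropp, 2015).
- **(F4)** For any lattice in $\mathbb R^N$, the points of norm above $\sqrt N$ carry at most a fraction $2^{-N}$ of the sum $\sum_xe^{-\pi\|x\|^2}$ (Banaszczyk, 1993).

**Lemma A.1 (Truncation).** *Let $\psi(Y)=(\nu'+v'^\top Y)\exp(\xi'^\top Y+Y^\top A'Y)$. Suppose that $\nu'\prec1$, the entries of $v'$ and $\xi'$ are $\prec r^{-1/2}$, and the entries of the symmetric matrix $A'$ are $\prec r^{-1}$. Fix $p\ge0$.*

*(i) The distance from $\psi$ to the polynomials of degree less than $p$ is $\prec(m/r)^{p/2}$.*

*(ii) The distance from $\psi$ to the polynomials of degree less than $p$ in $Z$ and total degree at most $C(p,\mu)$ is $\prec r^{-p/2}$.*

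*Proof.* Write $Y=(Z,X)$, and let $x$ be the exponent of $\psi$. Split $x$ and the prefactor into parts homogeneous of degree $i$ in $Z$ and $j$ in $X$. Each part has norm $\prec r^{-i/2}(m/r)^{j/2}$. For the part quadratic in $X$, this holds because the trace and Frobenius norm of its matrix are $\prec m/r$. By (F1) and Hölder's inequality, the same bound holds for products of boundedly many parts, with their degrees added.

The quantities $\|\xi'\|$, $\|A'\|_F$ and $\operatorname{tr}A'$ tend to zero, so Gaussian integration gives $\mathbb Ee^{\pm8x}=O(1)$. Replace $e^x$ by its first $M$ Taylor terms. The remainder is at most $|x|^Me^{|x|}$, so the change in $\psi$ has norm $\prec(m/r)^{M/2}$. For a large constant $M$ this is at most $r^{-p/2}$.

Expand the resulting polynomial. For (i), delete the terms with $i+j\ge p$. For (ii), delete those with $i\ge p$. □

The next lemma drives both lower bounds.

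**Lemma A.2 (Without cancellation the degree is low).** *Fix $d\ge0$ and $\epsilon>0$. Suppose the backbone is regular and all key coordinates are at most $2\ell$ in absolute value. Then, uniformly over real $a\ge0$,*
$$\|G_a\|\ge r^{\epsilon}\Lambda_ar^{-(d+1)/2}\quad\Longrightarrow\quad\operatorname{err}(a)\ge\mathcal R_f(d)-o(1).$$

*Proof.* Apply Lemma A.1(ii) to the self term and to each exponential $e^{k_i^\top Y/\sqrt r}$. This gives a polynomial $Q$ of bounded total degree, and of degree at most $d$ in $Z$, with $\|G_a-Q\|\prec\Lambda_ar^{-(d+1)/2}$. The hypothesis then gives $\|G_a-Q\|\prec r^{-\epsilon}\|Q\|$.

By Markov's inequality and (F2),
$$|G_a-Q|<r^{-\epsilon/2}\|Q\|<|Q|$$
outside a set of queries of probability $o(1)$. On the remaining queries $F_a$, $G_a$ and $Q$ have the same sign. For each value of $X$, the polynomial $Q(\cdot,X)$ has error at least $\mathcal R_f(d)$. □

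**Hermite coordinates.** Write $\operatorname{Cov}(k_i)=O\operatorname{diag}(\sigma_j^2)O^\top$ with $O$ orthogonal. Put $\zeta_i=\operatorname{diag}(\sigma_j^{-1})O^\top k_i$ and $y=O^\top Y$. Both are standard Gaussian vectors. Define $\rho_j\in(0,1)$ by $\rho_j/(1-\rho_j^2)=\sigma_j/\sqrt r$, and set
$$\phi(y)=\prod_{j\le m}(1-\rho_j^2)^{-1/4}\exp\Big(-\frac{\rho_j^2y_j^2}{2(1-\rho_j^2)}\Big).$$
For large $r$ we have $0<\phi\le2$. Also $\phi(y)\ge1/2$ whenever $\|y\|_\infty\le\ell$.

Let $H_p$ be the vector of the $\Theta(m^p)$ orthonormal Hermite polynomials of total degree $p$. Mehler's formula reads
$$\phi(\zeta_i)\phi(y)e^{k_i^\top Y/\sqrt r}=\sum_{p\ge0}H_p(\zeta_i)^\top\mathsf R_pH_p(y).$$
Here $\mathsf R_p$ is diagonal, with entry $\prod_j\rho_j^{n_j}$ at the multi-index $(n_j)$. For fixed $p$ these entries are $\Theta(r^{-p/2})$.

With $w_i=c_ie^{s_i}/\phi(\zeta_i)$ we obtain the orthogonal expansion
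$$\phi(y)G_a(Y)=\sum_{p\ge0}b_p(a)^\top\mathsf R_pH_p(y),\qquad b_p(a)=b_p(0)+\sum_ia_iw_iH_p(\zeta_i).\tag{2}$$
Multiplication by $\phi$ preserves the hypotheses of Lemma A.1. So for fixed $p$, part (i) of that lemma gives
$$\|b_p(0)\|\prec m^{p/2},\qquad \big\|\text{part of (2) of degree}\ge p\big\|\prec\Lambda_a(m/r)^{p/2}.\tag{3}$$

## B The lower bound in Theorem 1

**Lemma B.1 (Few tokens cannot cancel degree $p$).** *Fix $p\ge1$ and $\epsilon>0$, and let $1\le M\le m^pr^{-\epsilon}$. W.h.p., every $x\in\mathbb R^V$ with at most $M$ nonzero entries satisfies*
$$\Big\|b_p(0)+\sum_ix_iH_p(\zeta_i)\Big\|\ge\kappa\,m^{p/2}\|x\|_2 .$$

*Proof.* Let $\mathsf H$ be the matrix with columns $\mathsf H_i=H_p(\zeta_i)$. W.h.p. $\kappa m^p\le\|\mathsf H_i\|^2\prec m^p$ for all $i$. The upper bound follows from $\|\zeta_i\|_\infty\le\ell$. For the lower bound, take $p$ disjoint blocks of $\lfloor m/p\rfloor$ coordinates of $\zeta_i$. Then $\|\mathsf H_i\|^2$ is at least the product of their squared norms.

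Put $\tau=(\log r)^p$. By (F1), each fixed $\theta$ satisfies
$$\Pr\big(|\langle\theta,\mathsf H_i\rangle|>\tau\|\theta\|\big)\le\pi_r:=Ce^{-\kappa\log^2r}.\tag{4}$$
Let $K$ be the maximum of $\|\mathsf Hx\|$ over unit vectors with at most $M$ nonzero entries.

For each support of size $t\le M$, take an $m^{-p}$-net of the unit ball on that support. There are $r^{O(t)}$ net points for all supports of size $t$ together. For a net point $x$, the columns outside the support are independent of $\mathsf Hx$. The probability that more than $t/2$ of them satisfy $|\langle\mathsf Hx,\mathsf H_i\rangle|>\tau\|\mathsf Hx\|$ is therefore at most $(V\pi_r)^{t/2}$. These probabilities sum to $o(1)$ over all $t$ and all net points.

Passing from a net point to a nearby vector changes each inner product by at most $Km^{-p}\max_i\|\mathsf H_i\|\le K$. So w.h.p., whenever $\|x\|\le1$ and $x$ has $t\le M$ nonzero entries,
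$$|\langle\mathsf Hx,\mathsf H_i\rangle|\le2\tau K\quad\text{for all but at most $t/2$ indices $i\notin\operatorname{supp}x$.}$$

Let $\Xi(t)$ be the supremum of $|\langle\mathsf Hx,\mathsf Hx'\rangle|$ over vectors of norm at most one with disjoint supports, of sizes at most $t$ and $M$ respectively. Separate the exceptional indices in $x'$, and exchange the roles of the two vectors for that part. This gives
$$\Xi(t)\le2\tau K\sqrt M+\Xi(\lfloor t/2\rfloor).$$
Since $\Xi(0)=0$, we get $\Xi(M)\prec K\sqrt M$.

Now let $x$ be a unit vector with at most $M$ nonzero entries, and let $I$ be a uniformly random set of indices. Then
$$\Big|\|\mathsf Hx\|^2-\sum_ix_i^2\|\mathsf H_i\|^2\Big|=4\big|\mathbb E_I\langle\mathsf Hx_I,\mathsf Hx_{I^c}\rangle\big|\prec K\sqrt M .$$
Hence $K^2\prec m^p+K\sqrt M$, so $K\prec m^{p/2}$. The right side of the display is then $o(m^p)$, which gives $\|\mathsf Hx\|\ge\kappa m^{p/2}$.

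Finally, $b_p(0)$ depends only on the backbone. By (4), w.h.p. the component of $\mathsf Hx$ along $b_p(0)$ is at most $\tau\sqrt M=o(m^{p/2})$ for all these $x$. Projecting orthogonally to $b_p(0)$ proves the lemma. □

**The lower bound.** Put $p=d_{\rm text}+1$ and $M=\min(V,L)$. Choose $\epsilon\in(0,1/2)$ with $M\le m^pr^{-6\epsilon}$. Let $a\ge0$ be real with at most $L$ nonzero entries, and put $x_i=a_iw_i$. Then $\Lambda_a\le1+2\|x\|_1$.

Suppose first that $\|x\|_1\ge r^{-\epsilon}$, so that $\Lambda_a\le3r^\epsilon\|x\|_1$. By (2), Lemma B.1 and $\|x\|_1\le\sqrt M\|x\|_2$,
$$\|G_a\|\ge\tfrac12\|\phi G_a\|\ge\kappa r^{-p/2}m^{p/2}\|x\|_2\ge\kappa r^{3\epsilon-p/2}\|x\|_1\ge r^\epsilon\Lambda_ar^{-p/2}.$$

Suppose instead that $\|x\|_1<r^{-\epsilon}$. Then $\Lambda_a\le3$ and $\|G_a\|\ge\|e^gh_0\|-O(r^{-\epsilon})$. W.h.p. over the backbone, $e^\gamma|\nu|\ge4/\log r$. The functions $g-\gamma$ and $h_0-\nu$ have norm $\prec\sqrt{m/r}$, so $\|e^gh_0\|\ge1/\log r$. Again $\|G_a\|\ge r^\epsilon\Lambda_ar^{-p/2}$.

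In both cases Lemma A.2 gives $\operatorname{err}(a)\ge\mathcal R_f(d_{\rm text})-o(1)$. □

## C Real and integer masses on a pool of tokens

Fix an integer $j\ge0$ and $\epsilon>0$. Let $0<\omega\le1$, possibly depending on $r$. A *$(j,\omega)$-pool* consists of $N=N_j=\lceil m^jr^\epsilon\rceil$ independent tokens, each conditioned on $|c_i|\le\omega$.

Let $U_p$ be the matrix with columns $w_iH_p(\zeta_i)/\omega$. Stack $U_0,\dots,U_j$ into a matrix $U$ with columns $u_i$. It has $O(m^j)$ rows.

**Lemma C.1.** *Fix $p\ge0$ and $C_0>0$. W.h.p. a $(j,\omega)$-pool has the following properties.*

*(a) The columns of $U_p$ have norm $\prec m^{p/2}$, and $\|U_p\|_{\rm op}\prec\sqrt{N+m^p}$.*

*(b) For every $b$ there is a real $a\ge0$ with $Ua=b$ and $\|a\|_\infty\le C\|b\|/N$.*

*(c) For every $b$ there is an integer $\hat a\ge0$ with $\|U\hat a-b\|\le r^{-C_0}$ and $\|\hat a\|_\infty\prec1+\|b\|/N$.*

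*Proof.* **The conditioned law.** Before conditioning, $c$ given $(k,s)$ is Gaussian with variance $1+o(1)$. Its conditional mean $\bar c$ is centred with variance $o(1)$.

Conditioning on $|c|\le\omega$ therefore multiplies the law of $(k,s)$ by a density that is at most $C$. On $\{|\bar c|\le1\}$ this density is at least $\kappa$, and the conditional density of $c/\omega$ is at least $\kappa$ throughout $[-1,1]$.

**Part (a).** W.h.p. all tokens have $|s_i|\le\ell$ and $\|\zeta_i\|_\infty\le\ell$. Set a column to zero if its token violates these bounds. The resulting columns have norm $\prec m^{p/2}$. They have second-moment matrix at most $r^{o(1)}I$, because $|w_i|/\omega\le2e^\ell$ and $H_p$ is orthonormal. Apply (F3). In particular $\|U\|_{\rm op}\prec\sqrt N$.

**Two uniform inequalities.** For $\theta\ne0$ write $\langle\theta,u\rangle=(c/\omega)W$. Here $W=e^sP_\theta(\zeta)/\phi(\zeta)$, where $P_\theta$ is a polynomial of degree at most $j$ and norm $\|\theta\|$.

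By (F2) and $\phi\le2$, the event $\{|W|\ge\kappa\|\theta\|,\ |\bar c|\le1\}$ has probability at least $1/2$ before conditioning. So it has probability bounded below after conditioning. Using the density of $c/\omega$ on this event, each of the events
$$\langle\theta,u\rangle\ge\kappa\|\theta\|,\qquad\operatorname{dist}(\langle\theta,u\rangle,\mathbb Z)\ge\kappa\min(\|\theta\|,1)$$
has probability bounded below. For fixed $\theta$, each therefore holds for $\kappa N$ of the tokens, except with probability $e^{-\kappa N}$.

Let $\delta=r^{-C_0-1}/N$. A net of inverse-polynomial mesh in the ball of radius $\sqrt N/\delta$ has $e^{O(m^j\log r)}=e^{o(N)}$ points. A union bound and the column bounds in (a) give, w.h.p.,
$$\sum_i\langle\theta,u_i\rangle_+\ge\kappa N\|\theta\|\quad\text{for all }\theta,\tag{5}$$
$$\operatorname{dist}(U^\top\theta,\mathbb Z^N)\ge\kappa\sqrt N\min(\|\theta\|,1)\quad\text{for }\|\theta\|\le\sqrt N/\delta.\tag{6}$$
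For (5), use a net on the unit sphere and homogeneity. For (6), use a net of mesh $r^{-2j-3}$ on the region $\|\theta\|\ge r^{-j-1}$. For smaller $\theta$, all $|\langle\theta,u_i\rangle|$ are below $1/2$, and (6) follows from (5) by Cauchy–Schwarz.

**Part (b).** The left side of (5) is the support function of the convex set $U[0,1]^N$. That set therefore contains the ball of radius $\kappa N$.

**Part (c).** Let $\mathsf Q=I+\delta^{-2}U^\top U$, and define
$$\|z\|_*^2=z^\top\mathsf Q^{-1}z=\min_\theta\big(\|z-U^\top\theta\|^2+\delta^2\|\theta\|^2\big).$$
Take $z\in\mathbb Z^N$, with minimizer $\theta$. If $\|\theta\|\ge1$, then $\|z\|_*\ge\kappa\sqrt N$. This follows from (6) when $\|\theta\|\le\sqrt N/\delta$, and from the penalty term otherwise. If $\|\theta\|<1$, then (6) and $\|U\|_{\rm op}\prec\sqrt N$ give $\|U^\top\theta\|\prec\|z-U^\top\theta\|$, so $\|z\|\prec\|z\|_*$. Thus there is $1\le K\prec1$ with
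$$\|z\|_*\ge\min(\|z\|,\sqrt N)/K\qquad\text{for all }z\in\mathbb Z^N.\tag{7}$$

Put $\tau=K\log r$ and $\Theta=\sum_{z\in\mathbb Z^N}e^{-\pi\tau^2\|z\|_*^2}$. By (F4), the terms with $\tau\|z\|_*>\sqrt N$ contribute at most $2^{-N}\Theta$. By (7), the other terms have $\|z\|_*\ge\|z\|/K$. They contribute at most
$$\Big(\sum_{t\in\mathbb Z}e^{-\pi t^2\log^2r}\Big)^N=1+o(1).$$
So $\Theta=1+o(1)$. Poisson summation now gives, uniformly in $a\in\mathbb R^N$,
$$\sum_{\hat a\in\mathbb Z^N}e^{-\pi(\hat a-a)^\top\mathsf Q(\hat a-a)/\tau^2}=\frac{\tau^N}{\sqrt{\det\mathsf Q}}\sum_{z\in\mathbb Z^N}e^{-\pi\tau^2\|z\|_*^2}\cos(2\pi\langle z,a\rangle)=\frac{\tau^N(1+o(1))}{\sqrt{\det\mathsf Q}}.$$

Draw $\hat a$ with probabilities proportional to the terms on the left. Complete the square and apply the last display at both centres. This yields
$$\mathbb Ee^{\langle t,\hat a-a\rangle}\le2e^{\tau^2\|t\|_*^2/4\pi}\qquad\text{for all }t\in\mathbb R^N.$$
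Each coordinate vector has $\|\cdot\|_*\le1$, and each row of $U$ has $\|\cdot\|_*\le\delta$. Put $\beta=\tau\log r$, so that $\beta\prec1$. A Chernoff bound and a union bound show that some integer $\hat a$ satisfies
$$\|\hat a-a\|_\infty\le\beta,\qquad\|U(\hat a-a)\|\le\sqrt N\delta\beta\le r^{-C_0}.$$

Apply this to $a=a'+\beta\mathbf 1$, where $a'\ge0$ solves $Ua'=b-\beta U\mathbf 1$ as in (b). Then $\hat a\ge0$. The bound on $\|\hat a\|_\infty$ follows from $\|U\mathbf 1\|\prec N$. □

## D Attainment: Theorem 1, Theorem 3(i) and Proposition 2

**The target.** Fix $1\le d\le d_{\rm text}$ and a nonzero polynomial $P$ of degree at most $d$, with error at most $\mathcal R_f(d)+\varepsilon/2$. Choose $0<\epsilon<\mu$ with $d\mu+4\epsilon<\min(\alpha,\lambda)$. Put $S=Lr^{-\epsilon}$, so that $r^\epsilon N_d\le S$. Write
$$Sr^{-d/2}P(Z)=\sum_{p\le d}(b_p^*)^\top\mathsf R_pH_p(y).$$
Then $\|b_p^*\|=O(S)$. Set $b_p^*=0$ for $p>d$, and call $\Delta_p=b_p^*-b_p(a)$ the *residual* in degree $p$.

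By (3), there is a constant $p_{\max}$ such that, for every prompt of total mass at most $L$, the degrees above $p_{\max}$ contribute $o(Sr^{-d/2})$ to (2). It therefore suffices to achieve
$$r^{-p/2}\|\Delta_p\|=o(Sr^{-d/2})\qquad\text{for }0\le p\le p_{\max}.\tag{8}$$
Indeed, $\phi G_a/(Sr^{-d/2})$ then converges to $P(Z)$ in $L^2$. Since $\phi>0$ and $P(Z)\ne0$ almost surely, $\operatorname{err}(a)$ converges to the error of $P$.

For $p>d$, call a contribution to $\Delta_p$ *harmless* if its norm is $\prec Sm^{(p-d)/2}$. Such a contribution satisfies (8), because $\mu<1$. For the empty prompt, (3) shows that the residuals of degree at most $d$ are $\prec S$, and that the others are harmless.

**Attainment in Theorem 1.** Take $d=d_{\rm text}$. W.h.p. the vocabulary contains $N_d$ tokens with $|c_i|\le1$, and the first $N_d$ of them form a $(d,1)$-pool.

Apply Lemma C.1(c) with $C_0=d$ and $b=(\Delta_0,\dots,\Delta_d)$. This gives (8) for $p\le d$. The counts satisfy $\|\hat a\|_\infty\prec S/N_d$, so the length is $\prec S$ and hence at most $L$. For $p>d$, part (a) gives
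$$\|U_p\hat a\|\prec m^{p/2}S/\sqrt{N_d},\tag{9}$$
which is harmless. Together with Appendix B, this proves both limits in Theorem 1.

For real masses, minimize $\|a\|_\infty$ subject to $a\ge0$ and $Ua=b$. This is a linear program. By Lemma C.1(b), the same estimates apply to its solution. □

**The algorithm of Theorem 3(i).** Take $d=d_-$. We have
$$p\big(2\mu-\tfrac12\big)+\tfrac d2<\alpha+\lambda\qquad\text{for }1\le p\le d.\tag{10}$$
At $p=1$ this is the definition of $d_-$. At $p=d$ it follows from $d\mu<\min(\alpha,\lambda)$. The left side is affine in $p$, so it holds in between. Decrease $\epsilon$ until (10) has slack greater than $4\epsilon$.

Put $\omega_j=m^jr^{2\epsilon}/V$ for $1\le j\le d$. The algorithm passes through stages $(j,\omega)$ in the following order.

1. Start at $(d,1)$.
2. At level $j\ge1$, decrease $\omega$ by a factor of at most $r^\epsilon$ per stage until it equals $\omega_j$.
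3. Then lower $j$ by one, keeping $\omega$, and return to step 2. The last stage is $(0,\omega_1)$.

A bounded number of stages suffices. Divide the vocabulary into nearly equal blocks, one for each stage. W.h.p. the block for $(j,\omega)$ contains $\Theta(V\omega)\ge N_j$ tokens with $|c_i|\le\omega$, so it supplies a $(j,\omega)$-pool.

At stage $(j,\omega)$, let $b=(\Delta_0,\dots,\Delta_j)/\omega$, using the current residuals. Append counts $\hat a$ from the pool, chosen as follows.

- If $j\ge1$, solve the linear program for $Ua=b$. Round each coordinate independently to a neighbouring integer, preserving its mean.
- If $j=0$, then $U$ is a single row. Round its entries to multiples of $r^{-d}/(N_0L)$. For $t=0,1,\dots,L$, use dynamic programming to look for $\hat a\in\{0,\dots,t\}^{N_0}$ whose rounded sum is within $2r^{-d}$ of $b$, and stop at the first success. There are only polynomially many partial sums.

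**Analysis.** At a stage with $j\ge1$, the expectation of $\|U_p(\hat a-a)\|^2$ over the rounding is at most the sum of the squared column norms of $U_p$. So after that stage
$$\|\Delta_p\|\prec\omega\sqrt{N_jm^p}\qquad\text{for }p\le j.\tag{11}$$
The first stage has length $\prec S$, and its contributions above degree $d$ are harmless as in (9).

Consider a later stage $(j,\omega)$, preceded by $(j',\omega')$. By (11), $\|b\|\prec(\omega'/\omega)\sqrt{N_{j'}N_j}$. Lemma C.1(b) gives
$$\|\hat a\|_\infty\prec(\omega'/\omega)\sqrt{N_{j'}/N_j}.$$
When $j=0$, Lemma C.1(c) with $C_0=d$ shows that the dynamic program succeeds within this same bound. It leaves $|\Delta_0|\le3r^{-d}$.

Each later stage thus adds length $\prec r^\epsilon N_d\le S$, so the total length is at most $L$. Its contribution in each degree $p>j$ has norm at most
$$\omega\|U_p\|_{\rm op}\|\hat a\|_2\prec\omega'\sqrt{N_{j'}m^p}.\tag{12}$$
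For $p>d$ this is harmless, since $\sqrt{N_dm^d}\le S$.

Now let $1\le p\le d$. The last stage at level $p$ is $(p,\omega_p)$. Every subsequent stage has $\omega'\le\omega_p$ and $N_{j'}\le N_p$. By (11) and (12), the final residual satisfies
$$\|\Delta_p\|\prec\omega_p\sqrt{N_pm^p}\prec r^{3\epsilon}m^{2p}/V.$$
The slack in (10) now gives (8) for these degrees. Degree zero and the degrees above $d$ were handled above. □

**Proof of Proposition 2.** The functions $e^{\theta^\top Z}$ span a dense subspace of Gaussian $L^2$. Choose a finite sum $\Phi(Z)=\sum_j\beta_je^{\theta_j^\top Z}$ with $\|\Phi-f\|^2\le\varepsilon/8$. Then $f\Phi\ge1/2$ with probability at least $1-\varepsilon/2$.

Pad each $\theta_j$ with zeros and put $x_j=(\sqrt r\,\theta_j,\log r,\beta_j)$. The vector $B^\top\Sigma^{-1}x_j$ has mark $x_j$ and norm $O(\sqrt r)$. With these vectors as the prompt, the numerator is $r\Phi(Z)+e^gh_0$. Since $\|e^gh_0\|\prec1$, the error is at most $\varepsilon/2+o(1)$. □

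## E The twin: Theorem 5 and Theorem 3(ii)

If $d_+=d_{\rm text}$, let the twin be the original model. Both statements then follow from Theorem 1.

Otherwise $d_+=\lfloor1+2(\alpha+\lambda)\rfloor>2(\alpha+\lambda)$. Choose $0<\epsilon<\mu$ with $d_+/2>\alpha+\lambda+8\epsilon$, and put
$$n=\lceil r^\epsilon\rceil,\qquad\eta=1/(Vn^3).$$
The whole model has size polynomial in $n$. Choose the constant in the LWE assumption so that $q\ge3n^3L$.

**It suffices to bound the slope from below.** A bar denotes the first $n+1$ coordinates of a vector. Put $\tilde s_i=s_i+\|k_i\|^2/2r$ and $\tilde w_i=c_ie^{\tilde s_i}$. Define the *slope* of a prompt by
$$\mathsf S(a):=\sqrt r\,\mathbb E_Y[\bar YG_a(Y)]=\mathsf S(0)+\sum_ia_i\tilde w_i\bar k_i .$$
It is efficiently computable, because $\mathsf S(0)$ is an explicit Gaussian integral. Bessel's inequality gives $\|G_a\|\ge r^{-1/2}\|\mathsf S(a)\|$.

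Suppose the backbone is regular and all mark coordinates are at most $2\ell$ in absolute value. Then $\Lambda_a\prec L$. By Lemma A.2 and the choice of $\epsilon$, uniformly over text prompts,
$$\|\mathsf S(a)\|\ge\frac1{4Vn^6}\quad\Longrightarrow\quad\operatorname{err}(a)\ge\mathcal R_f(d_+)-o(1).\tag{13}$$

**Construction.** Take $V$ samples in $\mathbb Z_q^{n+1}$, represented in $\{0,\dots,q-1\}^{n+1}$. Add to each an independent uniform vector in $[0,1)^{n+1}$ and divide by $q$. Call the results $\mathbf u_i\in[0,1)^{n+1}$.

Independently draw the original model. Replace each $\bar k_i$ by
$$\bar k_i'=\frac\eta{\tilde w_i}\Big(\Big\lfloor\frac{\tilde w_i\bar k_i}\eta\Big\rfloor+\mathbf u_i\Big),\tag{14}$$
with the floor taken coordinatewise. Keep $c_i$ and the other key coordinates. Adjust $s_i$ so that $\tilde s_i$, and hence $\tilde w_i$, is unchanged. If the mark changes by $x_i$, realize the change by adding $B^\top\Sigma^{-1}x_i$ to $E_i$.

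The *twin* is the output of this construction on LWE samples.

**The perturbation is small.** Given $(k,s)$, the variable $\tilde w$ has density at most $Ce^{-s}$. Its unconditional density is therefore bounded. So w.h.p. all $|\tilde w_i|\ge w_0:=1/(Vn)$.

Each changed key coordinate then moves by at most $\eta/w_0=n^{-2}$. Marks and embeddings move by $o(1)$ in Euclidean norm. This proves Theorem 5(i), and it shows that (13) also applies in the twin.

**Uniform samples reproduce the original law.** If the samples are uniform, the $\mathbf u_i$ are independent and uniform on the unit cube.

Let $\pi$ be the density of $(k,\tilde s,c)$. It is the $N(0,\Sigma)$ density evaluated at $(k,\tilde s-\|k\|^2/2r,c)$. With the other coordinates fixed, (14) replaces $\pi$ by its averages over grid cubes of side $\eta/|\tilde w|$ in $\bar k$.

Averaging a function over intervals of length $h$ in coordinate $j$ changes it in $L^1$ by at most $h$ times the $L^1$ norm of its $j$th partial derivative. Such averaging is also an $L^1$ contraction. Averaging one coordinate at a time therefore bounds the total variation distance for one token by
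$$\Pr(|\tilde w|<w_0)+\sum_{j\le n+1}\mathbb E\Big[\mathbf 1_{|\tilde w|\ge w_0}\frac\eta{|\tilde w|}\,|\partial_j\log\pi|\Big].\tag{15}$$

In terms of the original mark $x=(k,s,c)$,
$$\partial_j\log\pi=-(\Sigma^{-1}x)_j+(k_j/r)(\Sigma^{-1}x)_{m+1}.$$
This is a quadratic polynomial of bounded norm in Gaussian variables. By (F1), the event that its absolute value exceeds $\log^2r$ contributes less than any inverse power of $r$ to (15).

The bounded density of $\tilde w$ gives $\mathbb E[\mathbf 1_{|\tilde w|\ge w_0}/|\tilde w|]=O(\log r)$. Hence (15) is
$$O(w_0+n\eta\log^3r)=o(1/V).$$
The component of $E_i$ in $\ker B$ is unchanged and is independent of the mark. Summing over tokens, the model built from uniform samples is within total variation $o(1)$ of the original model.

The construction is efficient. Under LWE, its outputs on uniform samples and on LWE samples are therefore indistinguishable. This proves Theorem 5(iii).

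**No prompt cancels the slope in the twin.** Let $\mathbf t=(\mathbf s,-1)\in\mathbb Z^{n+1}$, where $\mathbf s$ is the LWE secret. W.h.p. all secret entries and all errors are at most $n$ in absolute value. Then $1\le\|\mathbf t\|\le2n^2$ and
$$\operatorname{dist}(\langle\mathbf t,\mathbf u_i\rangle,\mathbb Z)\le\frac{|\mathbf e_i|+\|\mathbf t\|_1}q\le\frac1{nL}.$$
By (14), $\tilde w_i\bar k_i'/\eta$ differs from $\mathbf u_i$ by an integer vector. The counts of a text prompt are nonnegative integers with sum at most $L$. So every text prompt satisfies
$$\operatorname{dist}\Big(\frac{\langle\mathbf t,\mathsf S(a)-\mathsf S(0)\rangle}\eta,\mathbb Z\Big)\le\frac1n.\tag{16}$$

It remains to locate the self term modulo one. For this step we condition only on $W_Q,W_K,\nu$ and $\mathbf t$, so that $\sqrt r\,v$ is still standard Gaussian. Pad $\mathbf t$ with zeros and put $\mathsf M=\mathbb E_Y[YY^\top e^{g(Y)}]$. Then
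$$\langle\mathbf t,\mathsf S(0)\rangle=\text{constant}+\mathbf t^\top\mathsf M\sqrt r\,v .$$
W.h.p. over $W_Q,W_K$, the matrix $\mathsf M$ is finite, $\|g-\gamma\|=o(1)$ and $|\gamma|\le\ell$. Restricting the expectation to $\{g\ge\gamma-1\}$ then gives $\mathsf M\succeq\kappa e^{-\ell}I$.

So $\langle\mathbf t,\mathsf S(0)\rangle/\eta$ is conditionally Gaussian with standard deviation at least one. It lies within $2/n$ of an integer with probability $O(1/n)$. Combining this with (16), w.h.p.
$$\|\mathsf S(a)\|\ge\frac\eta{n\|\mathbf t\|}\ge\frac1{2Vn^6}\qquad\text{for every text prompt }a.\tag{17}$$
By (13), this proves Theorem 5(ii). □

**Proof of Theorem 3(ii).** Given an efficient text optimizer, consider the test that runs it and accepts if the returned prompt satisfies $\|\mathsf S(a)\|\ge1/(3Vn^6)$. This test is efficient.

By (17), it accepts the twin w.h.p. By Theorem 5(iii), it also accepts the original model w.h.p. Applying (13) in the original model, the returned prompt has error at least $\mathcal R_f(d_+)-o(1)$ w.h.p. □
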